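# Minimax completion of a partially identified graph: estimating a concentration matrix when a random sample of its edges is known

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how much a list of known edges is worth when the concentration matrix of a Gaussian graphical model is estimated in the spectral norm. There are $n$ observations on $p\ge n^{1+\nu}$ variables, with $\nu>0$ fixed. All degrees are below $s$, the eigenvalues lie between known positive constants, and each edge is listed independently with the same unknown probability $\pi$. Without the list, the minimax error is of order $\min\{1,s(\log p/n)^{1/2}\}$. We prove that with the list it is of order $\{s\log p/(\pi n)\}^{1/2}$, provided that $(\log p)/s\le\pi\le1/2$ and $n$ exceeds a constant multiple of $(s/\pi)\log^7p$. A random tenth of the edges thus makes the required sample size linear rather than quadratic in the degree, up to logarithms. No lower bound on edge strengths is assumed. The rate is attained by a randomized polynomial-time estimator that is given neither $\pi$ nor $s$, and that keeps the classical rate when the list is worthless. If the listing probabilities may vary arbitrarily by a constant factor, the quadratic dependence returns.

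*Keywords*: Concentration matrix; Gaussian graphical models; Horvitz–Thompson weighting; Minimax rate; Partially identified graph; Spectral norm.

## 1. INTRODUCTION

A gene network is seldom estimated from expression data alone. Interaction databases already list some of its edges, and one expects the list to help in estimating the rest. Yu *and others* (2015) called this the statistical completion of a partially identified graph. They removed the $\ell_1$ penalty from the listed edges, showed that the asymptotic true negative probability does not decrease in a simplified model, and found gains in simulations that revealed a random 10% or 30% of the edges. Their work leaves open how large the gain can be. Since most edges remain unknown, one might expect only a better constant.

Let the observations be $n$ independent vectors from $N_p(0,\Sigma)$, with concentration matrix $\Omega=\Sigma^{-1}=(\omega_{kj})$. For fixed $b>1$, let $\mathcal G(s,b)$ consist of the pairs $(\Omega,E)$ such that the eigenvalues of $\Omega$ lie in $[1/b,b]$, $E$ is a graph on $\{1,\dots,p\}$ with all degrees below $s$, and $\omega_{kj}=0$ whenever $k\ne j$ and $\{k,j\}\notin E$. We also observe a list $\mathcal K$ that contains each edge of $E$ with probability $\pi$, independently across edges and independently of the data. The list gives positions, not values. We study the minimax risk in the spectral norm,
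$$
\mathcal R(\pi)=\inf_{\hat\Omega}\ \sup_{\mathcal G(s,b)}\ \mathbb E\|\hat\Omega-\Omega\|^2 .
$$
Accuracy in this norm means that the variance of every linear combination of genes, conditional on any set of genes, has small relative error.

Sparse estimators include those of Meinshausen and Bühlmann (2006), Peng *and others* (2009) and Cai *and others* (2011). Without a list, Cai *and others* (2016) established the minimax rate $s^2\log p/n$ over a class with bounded matrix $\ell_1$ norm. The obstruction is that many edges, each too weak to detect, can add up to a large eigenvalue. Ren *and others* (2015) showed that even a single entry carries an unavoidable error of order $s\log p/n$ when $p\ge s^{2+\nu}$. Ma *and others* (2016) analyzed estimation when the status of a fraction of the pairs is known. Their error bound grows with the total number of edges, and the known fraction enters it through a logarithm. We know of no published result in which partial knowledge of the graph changes the exponent of $s$ in the spectral rate.

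In this paper, we show that
$$
\mathcal R(\pi)\asymp\frac{s\log p}{\pi n}
$$
when $p\ge n^{1+\nu}$, $(\log p)/s\le\pi\le1/2$ and $n\ge C(s/\pi)\log^7p$. For fixed $\pi$, consistent estimation is then possible for degrees of order $n/\log^7p$, whereas without the list it requires $s=o\{(n/\log p)^{1/2}\}$. The reason is that the listed edges are a representative sample of the undetectable ones. Leaving them unpenalized restores only their own contribution. Weighting them by $1/\pi$ restores, on average, the contribution of all weak edges.

Such weighting is due to Horvitz and Thompson (1952), and Achlioptas and McSherry (2007) used it to approximate a given matrix in the spectral norm. Here the entries are not given. For $s\gg n^{1/2}$, the worst-case bias of the usual debiased estimates (Janková and van de Geer, 2015; Ren *and others*, 2015) exceeds the weak entries themselves. Our main task is to remove this bias while paying the factor $1/\pi$ only once.

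Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. REWEIGHTING FOR A PARTIALLY IDENTIFIED GRAPH

We first describe the method for given $s$ and $\pi$. Put
$$
\ell=\log p,\qquad \lambda=(\ell/n)^{1/2},\qquad \varepsilon=s^{1/2}\lambda,\qquad r=\varepsilon/\pi^{1/2}.
$$
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\max}$ for the largest absolute entry, $A_{UV}$ for a submatrix, and $P_U$ for the projection on the coordinates in $U$. Let $\omega_j=\Omega e_j$. Let $S_j$ consist of $j$ and its neighbors in $E$, so that $|S_j|\le s$ and $\sum_jP_{S_j}\preceq sI$. The constants $C_1,\dots,C_5$ and $\theta$ below depend only on $b$, and $L=\lceil C_4\ell\rceil$.

We split the observations into disjoint batches. Five batches of size $\lfloor n/8\rfloor$ have sample second-moment matrices $G^{(1)},\dots,G^{(5)}$. For $t=1,\dots,L$, a batch of size $\lfloor n/(8\kappa_t^2)\rfloor$ has matrix $G_t$, where $\kappa_t=L-t+1$.

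We also split the list. A *draw at rate $q$* gives each column $j$ a diagonal matrix $D$, with $D_{kk}=0$ for $k\notin S_j$ and $qD_{kk}\sim\mathrm{Bernoulli}(q)$ for $k\in S_j$, independently over $(k,j)$. Thus $\mathbb ED=P_{S_j}$.

Independent draws whose rates sum to at most $\pi/2$ can be generated from $\mathcal K$. Indeed, an edge needs two bits for each draw, and the probability $\pi_0$ that some bit equals one is at most $\pi$. For each listed edge, with probability $\pi_0/\pi$, sample its bits conditionally on their not all being zero. Set all other off-diagonal bits to zero, and simulate the bits with $k=j$ directly. Every draw used below is new.

- **Step 1 (pilot).** Let $\tilde m_j$ minimize $|x|_1$ subject to $|G^{(1)}x-e_j|_\infty\le C_1\lambda$, as in Cai *and others* (2011). Find a symmetric $M$ with $\|M\|\le2b$, $|G^{(1)}M-I|_{\max}\le2C_1\lambda$ and, for all $j$,
$$
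|Me_j-\tilde m_j|\le C_2\varepsilon,\qquad |Me_j-\tilde m_j|_1\le C_2s\lambda .
$$

The pilot has accurate columns, but its spectral error need not be small. Steps 2–5 are carried out for each column $j$. The first two repair $M$ on the unknown set $S_j$.

- **Step 2 (screening).** Put $\hat A=I-MG^{(2)}$ and use draws $D,D',D_0,\dots,D_{L-1}$ at rate $q=\pi/\{8(L+2)\}$. Let $J$ index the $s$ largest diagonal entries of $\hat A^{\mathrm T}D\hat A$, and set
$$
F=\hat A\,(P_J+P_{J^c}D')^{1/2}.
$$
Start from $T_0=\emptyset$. For $t=0,\dots,L-1$, put $\hat Q_t=\theta I+F^{\mathrm T}P_{T_t^c}D_tF$. Obtain $T_{t+1}$ by adding to $T_t$ the indices of the $d=\lceil C_3s/(\theta q)\rceil$ largest diagonal entries of $F(\hat Q_t)^tF^{\mathrm T}$. Set $T=T_L$.

- **Step 3 (preconditioner).** Set $N=M+(I-MG^{(3)})_{TT}(G^{(4)}_{TT})^{-1}$, padding the second term with zeros.

A *run* with center $g\in\mathbb R^p$ and budget $\bar q$ starts from $h_0=g$ and computes
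$$
v_t=h_{t-1}+N(e_j-G_th_{t-1})\quad(t\le L),\qquad h_t=g+D_t(v_t-g)\quad(t<L), \tag{2.1}
$$
where $D_t$ is a draw at rate $\bar q/\kappa_t^2$. It returns $v_L$, and its rates sum to less than $\bar q$. If $D_t$ were replaced by its mean, (2.1) would be an iterative solver that knows $S_j$. The use of a new sample at each iteration follows the golfing scheme of Gross (2011).

- **Step 4 (large entries).** Let $\tau_u=\max(2^{-u}b,C_5\lambda)$ and start from $g=0$. For $u=0,\dots,L-1$, perform $L$ runs with center $g$ and budget $\pi/(8L^2)$. Let $\hat v$ be their coordinatewise median, and replace each $g_k$ by $\hat v_k1\{|\hat v_k|>\tau_{u+1}/2\}$. Retain the final $g$ and $\hat v$.

- **Step 5 (small entries).** Take a draw $D$ at rate $\pi/8$. For $i=1,\dots,L$, perform a run with center $g$ and budget $\pi/(16i^2)$. Accept the first output $v$ with $|D(v-\hat v)|\le r/\ell^{1/2}$, and set $He_j=g+D(v-g)$. If none is accepted, set $He_j=g$.

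The rates in these steps sum to at most $\pi/2$. The last step removes the need to know $s$ and $\pi$, by a minimum distance rule in the manner of Yatracos (1985).

- **Step 6 (selection).** Perform Steps 1–5 for every $s\in\{1,\dots,n\}$ and $\pi\in\{p^{-4},2p^{-4},\dots,1\}$. Replace an output by $I$ if it is undefined or is not found within a polynomial time limit. Symmetrize every $M$ and $H$ obtained, and clip their eigenvalues to $[1/b,b]$. Denote the inverses of these candidates by $\Sigma_a$. For each pair $(a,a')$, take a unit eigenvector of $\Sigma_a-\Sigma_{a'}$ whose eigenvalue has largest modulus, and collect these vectors in a set $\mathcal U$. Return $\hat\Omega=\Sigma_{\hat a}^{-1}$, where $\hat a$ minimizes
$$
\max_{x\in\mathcal U}|x^{\mathrm T}(\Sigma_a-G^{(5)})x| .
$$

## 3. MINIMAX ERROR RATES

We first bound the risk of this estimator.

**Theorem 3.1** Let $p\ge n\ge3$. The estimator $\hat\Omega$ uses only the data, $\mathcal K$, $b$ and internal randomization, and is computable in polynomial time. There is a constant $C=C(b)$ such that, for all $(\Omega,E)\in\mathcal G(s,b)$:

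(i) if $\pi s\ge\log p$ and $n\ge C(s/\pi)\log^7p$, then
$$
\mathbb E\|\hat\Omega-\Omega\|^2\le C\,\frac{s\log p}{\pi n};
$$

(ii) if $\mathcal K$ is any list independent of the data, then $\mathbb E\|\hat\Omega-\Omega\|^2\le C\min(1,s^2\log p/n)$.

*Proof.* See Appendix B. □

Since $E$ may contain pairs with $\omega_{kj}=0$, part (i) allows false entries in the list. For example, suppose that each non-edge is also listed, independently, with probability at most $\pi s/p$. The list is then a $\pi$-sample from a random supergraph whose degrees are $O(s)$ with probability at least $1-p^{-10}$. Hence (i) holds with a larger constant.

We next show that the rate cannot be improved, with or without a limit on computation.

**Theorem 3.2** For $b>1$ and $\nu>0$ there are positive constants $c$ and $p_0$ with the following property. If $p\ge\max(p_0,n^{1+\nu})$, $\log p\le s\le n/\log p$ and $0\le\pi\le1/2$, then
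$$
\mathcal R(\pi)\ge c\min\Big\{1,\ \min\Big(s^2,\frac s\pi\Big)\frac{\log p}{n}\Big\}.
$$

*Proof.* See Appendix C.1. □

Under the assumptions of Theorem 3.2, the two theorems give
$$
\mathcal R(\pi)\asymp
\begin{cases}
\min(1,\,s^2\log p/n), & \pi s\le1,\\[2pt]
s\log p/(\pi n), & \pi s\ge\log p,\quad n\ge C(s/\pi)\log^7p .
\end{cases}
$$
In the second case, the classical rate $s^2\log p/n$ is divided by $\pi s$, which is about the number of listed edges at a vertex of maximal degree. For $1<\pi s<\log p$, our upper and lower bounds differ by a factor $O(\log p)$.

Finally, the gain depends on the list being representative.

**Theorem 3.3** Assume the conditions of Theorem 3.2, and let $0<\zeta\le1$. Suppose that edges are listed independently, with arbitrary unknown probabilities in $[(1-\zeta)\pi,(1+\zeta)\pi]$. Then the minimax risk is at least $c\min(1,\zeta^2s^2\log p/n)$.

*Proof.* See Appendix C.2. □

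## 4. CONCLUSION

A uniformly sampled list of edges changes the order of the sample size needed to estimate a sparse, well-conditioned concentration matrix. For a fixed known fraction, the order is $s$ rather than $s^2$, up to logarithms. The sampling rate can be unknown, and Step 6 selects it at no cost in the rate of convergence.

The estimator was designed for the proof and is not intended for direct use, and we report no numerical study. We do not claim that the power $\log^7p$ is optimal, and we have not determined the exact rate for $1<\pi s<\log p$ or for $\pi$ near one. Curated databases favor well-studied interactions, and Theorem 3.3 shows that unmodeled selection can erase the worst-case gain. This suggests that unbiased screens have a statistical value that their size alone does not reflect.

## APPENDIX A. PROBABILITY INEQUALITIES

In Appendices A and B, $C$ and $c$ denote positive constants depending only on $b$. Each use of an inequality below fails with probability at most $Cp^{-20}$. We make $O(p^{10})$ such uses, so "with high probability" means with probability $1-O(p^{-10})$. All matrices have dimensions at most $p$.

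Let $G$ be the second-moment matrix of $m$ observations. If $U,V$ are fixed matrices with at most $k$ columns, and $k+x\le m$, then with probability at least $1-2e^{-x}$,
$$
\|U^{\mathrm T}(G-\Sigma)V\|\le C\|U\|\|V\|\{(k+x)/m\}^{1/2} \tag{A.1}
$$
(Vershynin, 2018, Theorem 4.6.1). If $m\ge C\ell$, Theorem 1 of Raskutti *and others* (2010) gives
$$
(v^{\mathrm T}Gv)^{1/2}\ge c|v|-C(\ell/m)^{1/2}|v|_1\quad\text{for all }v. \tag{A.2}
$$

Let $W_i$ be independent centered matrices with $\|W_i\|\le\alpha$, and suppose that $\sum\mathbb EW_iW_i^{\mathrm T}$ and $\sum\mathbb EW_i^{\mathrm T}W_i$ have norm at most $\sigma^2$. The matrix Bernstein inequality (Tropp, 2012) gives $\|\sum W_i\|\le C(\sigma\ell^{1/2}+\alpha\ell)$. In particular, if $x_i$ are independent vectors or scalars with $|x_i|^2\le\alpha$ and $\|\sum\mathbb Ex_ix_i^{\mathrm T}\|\le\beta$, then
$$
\Big\|\sum_i(x_ix_i^{\mathrm T}-\mathbb Ex_ix_i^{\mathrm T})\Big\|\le C\{(\alpha\beta\ell)^{1/2}+\alpha\ell\}. \tag{A.3}
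$$

Let $W$ have independent centered entries bounded by $\alpha$, with variances summing to at most $\sigma^2$ in each row and column. Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) give
$$
\|W\|\le C(\sigma+\alpha\ell^{1/2}). \tag{A.4}
$$

We also need a version of the masked covariance bounds of Levina and Vershynin (2012) and Chen *and others* (2012) in which each column has its own linear map.

**Lemma A.1** Let $\Psi_1,\dots,\Psi_p$ be fixed matrices of norm at most one, and let $s\ell^3\le m\le p$. With high probability, the matrix with columns $P_{S_j}\Psi_j(G-\Sigma)\omega_j$ has norm at most $C(s\ell/m)^{1/2}$.

*Proof.* The matrix is an average of $m$ independent copies of $W-\mathbb EW$, where
$$
W_{kj}=1\{k\in S_j\}(e_k^{\mathrm T}\Psi_jX)(\omega_j^{\mathrm T}X),\qquad X\sim N_p(0,\Sigma).
$$
For a unit vector $v$, Gaussian fourth moments give $\mathbb E|W^{\mathrm T}v|^2\le C\sum_j|P_{S_j}v|^2\le Cs$. Also $(Wv)_k=X^{\mathrm T}\Gamma_kX$, where $\Gamma_k=\sum_{j\in S_k}v_j\Psi_j^{\mathrm T}e_k\omega_j^{\mathrm T}$. Hence
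$$
\mathrm{var}\{(Wv)_k\}\le C\|\Gamma_k\|_F^2\le C\|\Omega\|^2|P_{S_k}v|^2,
$$
and so $\mathbb E|(W-\mathbb EW)v|^2\le Cs$.

Finally, $\|W\|\le s|W|_{\max}$, and $|W|_{\max}\le C\ell$ except with probability $p^{-40}$. Replacing $W$ by zero on the exceptional event changes its mean and variance matrices by $O(p^{-10})$. Matrix Bernstein now gives the bound $C\{(s\ell/m)^{1/2}+s\ell^2/m\}$, whose first term dominates. □

## APPENDIX B. PROOF OF THEOREM 3.1

### B.1 The pilot

**Lemma B.1** Suppose that $s\ell\le cn$. With high probability, Step 1 succeeds in polynomial time, $\|M-\Omega\|\le Cs\lambda$, and $A=I-M\Sigma$ satisfies
$$
\|A\|\le C,\qquad \max_k|A^{\mathrm T}e_k|\le C\varepsilon,\qquad |A|_{\max}\le C(\lambda+\varepsilon^2).
$$

*Proof.* Write $G=G^{(1)}$. By (A.1), $|G-\Sigma|_{\max}\le C\lambda$ and, for suitable $C_1$, $|G\Omega-I|_{\max}\le C_1\lambda$. Thus $|\tilde m_j|_1\le|\omega_j|_1$, so $x=\tilde m_j-\omega_j$ satisfies $|x|_1\le2s^{1/2}|x|$. By (A.2),
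$$
c|x|^2\le x^{\mathrm T}Gx\le2C_1\lambda|x|_1 .
$$
Hence $|x|\le C\varepsilon$ and $|x|_1\le Cs\lambda$. For large $C_2$, the bounded convex set in Step 1 contains the symmetric matrices within Frobenius distance $cp^{-2}$ of $\Omega$. The ellipsoid method therefore finds a point of it in polynomial time.

For any such point, the columns of the symmetric matrix $\Omega-M$ have Euclidean norm at most $C\varepsilon$ and $\ell_1$ norm at most $Cs\lambda$. The conclusions follow from
$$
A=(\Omega-M)\Sigma=(\Omega-M)G+(\Omega-M)(\Sigma-G).\qquad\square
$$

In Sections B.2–B.5 the steps are given the true $s$ and $\pi$, and
$$
\pi s\ge\ell,\qquad r\le c_*\ell^{-3}. \tag{B.1}
$$
These are the assumptions of part (i). We take $C_4$ large enough that $e^{-L/8}\le p^{-20}$ and $2^{1-L}b\le\lambda$. The constant $c_*$ is chosen after all the others. For a fixed column $j$, we write $S=S_j$, $P=P_S$ and $\omega=\omega_j$.

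### B.2 The screening step

The next lemma shows that the list locates the rows responsible for every large singular value of $A_{SS}$. Its trace-power argument is of the kind used for outlier filtering by Jambulapati *and others* (2020) and Diakonikolas *and others* (2022).

**Lemma B.2** For fixed $\theta\in(0,1)$, with high probability,
$$
\|A_{S\setminus T,S}\|\le7\theta^{1/2},\qquad |T|\lambda^2\le C\ell^2r^2/\theta .
$$

*Proof.* The second bound follows from $|T|\le Ld$. By (A.1) and a union bound,
$$
|\hat A-A|_{\max}\le C\lambda,\qquad \|(\hat A-A)_{SS}\|\le C\varepsilon,\qquad \max_{|U|,|V|\le d}\|\hat A_{UV}\|\le C. \tag{B.2}
$$
For the last bound take $x=Cd\ell$, which is permitted because $d\lambda^2$ is small by (B.1). Its constant does not depend on $C_3$ or $\theta$. We also have $d\ge2s$, $1/q\le Cs$ and $\varepsilon^2/q\le1$. Consequently,
$$
|\hat A|_{\max}^2/q\le C\varepsilon^2. \tag{B.3}
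$$

*The columns outside $J$.* By (A.3), $\operatorname{tr}D\le C\ell s$. Put $\hat\gamma_l=(\hat A^{\mathrm T}D\hat A)_{ll}$ and $\gamma_l=(A^{\mathrm T}DA)_{ll}$. Lemma B.1 and (B.2) give
$$
\sum_l\gamma_l\le C\ell s\varepsilon^2,\qquad \hat\gamma_l\le2\gamma_l+C\ell\varepsilon^2 .
$$
Since $|J|=s$, some $l\in J$ has $\hat\gamma_l\le C\ell\varepsilon^2$, and hence so does every $l\notin J$. Given the data, $\hat\gamma_l$ has mean $|\hat A_{Sl}|^2$ and independent summands bounded as in (B.3). Applying (A.3) for every $l$ gives
$$
|\hat A_{Sl}|^2\le2\hat\gamma_l+C\ell\varepsilon^2\le C\ell\varepsilon^2\qquad(l\notin J).
$$

*The matrix $F$.* Apply (A.3) to the vectors $(D'_{ll})^{1/2}\hat A_{Sl}$, $l\in S\setminus J$, with $\alpha=C\ell\varepsilon^2/q\le C\ell^2r^2$ and $\beta=C$. This gives
$$
\|(FF^{\mathrm T})_{SS}-\hat A_{S,S\cup J}\hat A_{S,S\cup J}^{\mathrm T}\|\le C\ell^{3/2}r. \tag{B.4}
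$$
In particular, $\|PF\|\le C$. Let $f_k^{\mathrm T}$ be row $k$ of $F$. The mean of $|f_k|^2$ over $D'$ is at most $C\varepsilon^2$, so (A.3) and (B.3) give $|f_k|^2\le C\ell\varepsilon^2$. By (B.2), we also have $\|P_UF\|^2\le C/q$ whenever $|U|\le d$.

*The potential.* Let $Q_t=\theta I+\sum_{k\in S\setminus T_t}f_kf_k^{\mathrm T}$. Conditionally on the earlier draws, (A.3) gives
$$
\|\hat Q_t-Q_t\|\le C\ell^{3/2}r\le\theta/L .
$$
Both matrices dominate $\theta I$, so each is at most $1+1/L$ times the other.

The $d$ largest scores $f_k^{\mathrm T}\hat Q_t^tf_k$ sum to at most $(C/q)\operatorname{tr}\hat Q_t^t$. For large $C_3$, every $k\notin T_{t+1}$ therefore has score at most $(\theta/s)\operatorname{tr}\hat Q_t^t$. It follows that
$$
\operatorname{tr}(Q_{t+1}\hat Q_t^t)\le2\theta\operatorname{tr}\hat Q_t^t\le2e\theta\operatorname{tr}Q_t^t .
$$
If $0\preceq X\preceq Y$, Jensen's inequality in an eigenbasis of $X$ gives $\operatorname{tr}X^{t+1}\le\operatorname{tr}(XY^t)$. Since $Q_{t+1}\preceq Q_t\preceq(1+1/L)\hat Q_t$, we obtain
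$$
\operatorname{tr}Q_{t+1}^{t+1}\le2e^2\theta\operatorname{tr}Q_t^t .
$$
Thus $\|Q_L\|\le2e^2\theta p^{1/L}\le41\theta$. By (B.4) and (B.2),
$$
\|A_{S\setminus T,S}\|\le(41\theta+C\ell^{3/2}r)^{1/2}+C\varepsilon\le7\theta^{1/2}.\qquad\square
$$

### B.3 The error due to the data

Define
$$
B_t=(I-NG_t)P,\qquad \Phi_{t,u}=B_t\cdots B_{u+1},\qquad \Phi_{t,t}=I,
$$
$$
z_t=-\sum_{u=1}^t\Phi_{t,u}N(G_u-\Sigma)\omega .
$$
Let $Z$ be the matrix whose $j$th column is the vector $Pz_L$ for column $j$.

**Lemma B.3** For a sufficiently small $\theta$, with high probability, for all columns and all $0\le u<t\le L$,
$$
\|P\Phi_{t,u}\|\le C2^{u-t},\qquad \max_k|\Phi_{t,u}^{\mathrm T}e_k|\le C\varepsilon\kappa_t2^{u-t}, \tag{B.5}
$$
$$
|z_t|_\infty\le C\lambda\kappa_t,\qquad \|Z\|\le C\varepsilon. \tag{B.6}
$$

*Proof.* By (A.1), both $(G^{(4)}-\Sigma)_{TT}$ and $\{M(G^{(3)}-\Sigma)\}_{TT}$ have norm at most $C|T|^{1/2}\lambda$, which is small. Thus $N$ and $V=(G^{(4)}_{TT})^{-1}\Sigma_{TS}$ have norms bounded by a constant that does not depend on $\theta$.

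Put $B=(I-N\Sigma)P$. For $k\notin T$ we have $B_{kS}=A_{kS}$. For $k\in T$,
$$
B_{kS}=A_{kS}-A_{kT}V+\{M(G^{(3)}-\Sigma)\}_{kT}V .
$$
The matrix $G^{(3)}$ is independent of $(M,T,V)$, so each entry of the last term is at most $C\lambda$ in modulus. Every row of $B$ therefore has norm at most $C\varepsilon$.

The block $B_{S\cap T,S\cap T}$ is a submatrix of
$$
A_{TT}-(I-MG^{(3)})_{TT}(G^{(4)}_{TT})^{-1}\Sigma_{TT},
$$
which has norm at most $C|T|^{1/2}\lambda\le\theta^{1/2}$. Lemma B.2 bounds the block $B_{S\setminus T,S}$. Let $\Lambda$ be the remaining block $B_{S\cap T,S\setminus T}$, padded with zeros. Then $\Lambda^2=0$, and $\|\Lambda\|\le C'$ with $C'$ independent of $\theta$.

By (A.1), the entries of $B_t-B$ are at most $C\lambda\kappa_t$ in modulus, and $\|P(B_t-B)\|\le C\varepsilon L\le\theta^{1/2}$. Hence the rows of $B_t$ have norm at most $C\varepsilon\kappa_t$, and $\|PB_t-\Lambda\|\le9\theta^{1/2}$. For small $\theta$,
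$$
\|PB_{t+1}PB_t\|\le18C'\theta^{1/2}+81\theta\le1/4 .
$$
Since $B_t=B_tP$, this proves (B.5).

The matrices $\Phi_{t,u}N$, for all columns, are independent of $G_u$. Conditioning on them and applying (A.1) gives
$$
|z_t|_\infty\le C\lambda\sum_{u\le t}2^{u-t}\kappa_u\le C\lambda\kappa_t .
$$
Each batch has at least $s\ell^3$ observations, by (B.1). The same conditioning and Lemma A.1 give $\|Z\|\le C\varepsilon\sum_{u\le L}2^{u-L}\kappa_u\le C\varepsilon$. □

### B.4 The error due to the list

We now condition on the data and on the draws of Step 2, and assume that (B.5) and (B.6) hold. Put $\omega^\circ=\omega+z_L$. This vector is the same for all runs.

**Lemma B.4** Let $g$ be supported on $S$, with $|g-\omega|_\infty\le\tau$ and $\tau\ge\lambda$. For a run with center $g$ and budget $\bar q\ge\pi/(16L^2)$, the vector $y=v_L-\omega^\circ$ satisfies
$$
\mathbb E(Pyy^{\mathrm T}P)\preceq\frac{C\tau^2}{\bar q}P,\qquad \max_{k\le p}\mathbb Ey_k^2\le\frac{C\varepsilon^2\tau^2}{\bar q}.
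$$

*Proof.* Put $\eta_t=(D_t-P)(v_t-g)$. From (2.1) and $\Sigma\omega=e_j$,
$$
h_t-\omega=P(v_t-\omega)+\eta_t,\qquad v_t-\omega=B_t(h_{t-1}-\omega)-N(G_t-\Sigma)\omega .
$$
Therefore
$$
v_t-\omega=z_t+\Phi_{t,0}(g-\omega)+\sum_{u=1}^{t-1}\Phi_{t,u}\eta_u. \tag{B.7}
$$
Let $\sigma_t^2=\max_k\mathbb E(v_t-g)_k^2$. The $\eta_u$ are martingale differences, and $\mathbb E\eta_u\eta_u^{\mathrm T}$ is diagonal with entries at most $\sigma_u^2\kappa_u^2/\bar q$. By (B.5)–(B.7),
$$
\sigma_t^2\le C'\tau^2(\kappa_t^2+s4^{-t})+\frac{C\varepsilon^2L^4}{\bar q}\sum_{u<t}4^{u-t}\sigma_u^2 .
$$
The coefficient of the sum is at most $Cr^2\ell^6\le1/4$. Moreover,
$$
\sum_{u<t}4^{u-t}(\kappa_u^2+s2^{-u})\le2(\kappa_t^2+s2^{-t}).
$$
Induction gives $\sigma_t^2\le2C'\tau^2(\kappa_t^2+s2^{-t})$. As $s2^{-L}\le1$, it follows that
$$
4^{-L}|g-\omega|^2+\sum_{u<L}4^{u-L}\sigma_u^2\kappa_u^2/\bar q\le C\tau^2/\bar q .
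$$
Now take $t=L$ in (B.7). Since $\kappa_L=1$, the two bounds in (B.5) give the two claims. □

### B.5 Steps 4 and 5

Suppose that, at the start of round $u$ of Step 4, $g$ is supported on $S$ and $|g-\omega|_\infty\le\tau_u$. This holds for $u=0$. By Lemma B.4 and Chebyshev's inequality, each coordinate of each run is within $C\ell r\tau_u$ of that of $\omega^\circ$ with probability at least $3/4$. Hoeffding's inequality then gives $|\hat v-\omega^\circ|_\infty\le C\ell r\tau_u$ with high probability.

For large $C_5$, (B.1) and (B.6) imply $|\hat v-\omega|_\infty\le\tau_{u+1}/2$. The new $g$ is therefore supported on $S$, and $|g-\omega|_\infty\le\tau_{u+1}$. After the last round,
$$
|g-\omega^\circ|_\infty\le C\lambda,\qquad |\hat v-\omega^\circ|_\infty\le C\ell r\lambda. \tag{B.8}
$$

Condition also on Step 4, and consider Step 5. Since $\pi s\ge\ell$, the event $\mathcal E_j=\{\operatorname{tr}D^2\le Cs/\pi\}$ has high probability. On it, $|D(\hat v-\omega^\circ)|\le C\ell r^2\le r/(2\ell^{1/2})$. Let $y^{(i)}$ be the output of run $i$ minus $\omega^\circ$. On $\mathcal E_j$, Lemma B.4 gives
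$$
\mathbb E(|Dy^{(i)}|^2\mid D)\le Cr^4L^2 .
$$
Given such a $D$, the runs are independent. By Markov's inequality, each is rejected with probability at most $Cr^2\ell^3\le1/2$. Thus some run is accepted with high probability.

Let $x_j=Dy^{(i)}$ if $\mathcal E_j$ holds and run $i$ is accepted, and let $x_j=0$ otherwise. The $x_j$ are conditionally independent, and $|x_j|\le3r/(2\ell^{1/2})$. Lemma B.4 gives
$$
\mathbb Ex_jx_j^{\mathrm T}\preceq\sum_i2^{1-i}\,\mathbb E(Dy^{(i)}y^{(i)\mathrm T}D)\preceq C\sum_i2^{-i}i^2\Big(\frac{\lambda^2}{\pi}+\frac{\varepsilon^2\lambda^2}{\pi^2}\Big)P_{S_j}\preceq\frac{C\lambda^2}{\pi}P_{S_j}.
$$
Hence $\|\sum_j\mathbb Ex_jx_j^{\mathrm T}\|\le Cr^2$. By (A.3), the matrix with columns $x_j$ has norm at most $Cr$.

With high probability, every column satisfies
$$
(H-\Omega)e_j=Ze_j+x_j+(D-P)(\omega^\circ-g).
$$
The last terms form a matrix with independent centered entries. By (A.4) and (B.8), its norm is at most $C\lambda\{(s/\pi)^{1/2}+\ell^{1/2}/\pi\}\le Cr$. Together with (B.6), this proves that
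$$
\|H-\Omega\|\le Cr\quad\text{with high probability.} \tag{B.9}
$$

### B.6 The selection step

Symmetrization does not increase the spectral error, and clipping at most doubles it. Inversion is bi-Lipschitz on the symmetric matrices with eigenvalues in $[1/b,b]$.

The set $\mathcal U$ has $O(p^{10})$ elements and is independent of $G^{(5)}$. By (A.1), $\max_{\mathcal U}|x^{\mathrm T}(G^{(5)}-\Sigma)x|\le C\lambda$. For every candidate $a$, the definitions of $\mathcal U$ and $\hat a$ then give
$$
\|\Sigma_{\hat a}-\Sigma_a\|\le2\max_{x\in\mathcal U}|x^{\mathrm T}(\Sigma_a-G^{(5)})x|\le2\|\Sigma_a-\Sigma\|+C\lambda .
$$
Thus, with high probability,
$$
\|\hat\Omega-\Omega\|\le C\min_a\|\Sigma_a^{-1}-\Omega\|+C\lambda. \tag{B.10}
$$

For part (i), let $\pi'$ be the smallest grid point that is at least $\pi$. It also satisfies (B.1). Lists sampled at rates $\pi$ and $\pi'$ can be coupled to agree except with probability $p^{-2}$. So (B.9) and (B.10) give $\|\hat\Omega-\Omega\|\le Cr$ except with probability $O(p^{-2})$. The loss is bounded and $r^2\ge1/p$, which proves (i).

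Part (ii) is immediate if $s^2\lambda^2$ exceeds a small constant. Otherwise $s\ell\le cn$, and it follows from (B.10) and Lemma B.1, since the pilot does not use the list. Finally, there are polynomially many candidates, and apart from Step 1 the method uses only sampling, sorting and linear algebra. □

## APPENDIX C. PROOFS OF THE LOWER BOUNDS

Constants here depend on $b$ and $\nu$. As in Cai *and others* (2016), we use a bipartite prior and reduce the spectral loss to separate problems for the rows.

### C.1 Proof of Theorem 3.2

*The prior.* Choose $\beta\in(0,1/2]$ with $[1-\beta,1+3\beta]\subset[1/b,b]$. Put
$$
p_1=\lfloor p/2\rfloor,\qquad m=e^{-13}s,\qquad a=c_1\lambda,\qquad \delta=c_2\min\{s,(s/\pi)^{1/2},1/\lambda\},
$$
where $c_1,c_2$ are small. Then $\delta\le m/2$ and $c_2^2s\le\delta^2\le n$.

Let $\vartheta_1,\dots,\vartheta_{p_1}$ be independent uniform signs. Given these, let $\Xi=(\xi_{jk})$ be a $p_1\times p_1$ matrix with independent entries in $\{0,\pm1\}$, where
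$$
\mathrm P(\xi_{jk}=\pm1)=(m\pm\vartheta_j\delta)/(2p_1).
$$
Let $d_1,\dots,d_{p_1}$ be independent and uniform on $[1,1+2\beta]$, and set
$$
\Omega=\begin{pmatrix}\operatorname{diag}(d_j)&a\Xi\\ a\Xi^{\mathrm T}&I\end{pmatrix}.
$$
If $p$ is odd, add an isolated variable of unit variance. Let $E$ be the off-diagonal support of $\Omega$.

Let $\mathcal A$ be the event that all degrees are below $s$ and $\|a\Xi\|\le\beta$. On $\mathcal A$, we have $(\Omega,E)\in\mathcal G(s,b)$. A given degree reaches $s$ with probability at most $(em/s)^s\le p^{-12}$. Also $\|\mathbb E(\Xi\mid\vartheta)\|=\delta$, so (A.4) gives $\|a\Xi\|\le a(\delta+Cs^{1/2})\le\beta$ for small $c_1$. Hence $\mathrm P(\mathcal A^c)=O(p^{-10})$.

Apply $\hat\Omega-\Omega$ to the normalized indicator of the second block. This gives
$$
\|\hat\Omega-\Omega\|^2\ge\frac{a^2}{p_1}\sum_{j\le p_1}(\hat t_j-t_j)^2,\qquad t_j=\sum_k\xi_{jk}, \tag{C.1}
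$$
for estimators $\hat t_j$ that we may truncate to $[-p_1,p_1]$. It suffices to show that $\mathbb E\{1_{\mathcal A}(\hat t_j-t_j)^2\}\ge c\delta^2$ for each $j$.

*Reduction to a sequence model.* Fix $j$, and reveal all parameters of the other rows. In particular, $\Omega'=\Omega_{-j,-j}$ is known. We restrict to the event $\Omega'\succeq I/2$, which contains $\mathcal A$ and is independent of row $j$. With $u=\Omega_{-j,j}$,
$$
X_j\sim N(0,1/w),\qquad w=d_j-u^{\mathrm T}\Omega'^{-1}u,\qquad X_{-j}\mid X_j\sim N(-\Omega'^{-1}uX_j,\ \Omega'^{-1}).
$$
On $\mathcal A$, we have $0\le u^{\mathrm T}\Omega'^{-1}u\le2\beta^2\le\beta$. Given all parameters except $d_j$, the law of $w$ therefore dominates one half of the uniform law on $[1,1+\beta]$. At the cost of a factor $1/2$, we may take $w$ to have this uniform law, independently of the other parameters. We may then drop the indicator of $\mathcal A$ at an additive cost $O(p^{-8})$.

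In the resulting model, the vector $x$ of observations on $X_j$ is ancillary, and $|x|^2\le2n$ with probability at least $1/2$. Condition on such an $x$, and let $\mathbf X_{-j}$ be the rest of the data matrix. The statistic
$$
-\Omega'\mathbf X_{-j}^{\mathrm T}x/|x|\sim N(|x|u,\ \Omega')
$$
is sufficient. Since $\Omega'\succeq I/2$, it can be simulated from independent variables
$$
Y_k\sim N(\mu\xi_{jk},1),\qquad \mu^2=2a^2|x|^2\le4c_1^2\ell .
$$
Give the statistician these variables and the signs of the listed edges. When edge $k$ is listed, $Y_k$ carries no further information and can be discarded. Choose $c_1$ so that $4c_1^2\le\nu/\{2(1+\nu)\}$. Then
$$
ne^{\mu^2}/p_1\le3p^{-\nu/\{2(1+\nu)\}}, \tag{C.2}
$$
which is as small as we wish for large $p_0$.

*The sign $\vartheta=\vartheta_j$ cannot be determined.* Put $\alpha=m/p_1$ and $\gamma=\vartheta\delta/p_1$. Given $\vartheta$, the $p_1$ coordinates are independent and identically distributed. A coordinate is listed with sign $\pm$ with probability $\pi(\alpha\pm\gamma)/2$. On the event that it is unlisted, $Y_k$ has subdensity
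$$
f_\vartheta(y)=1-\alpha+(1-\pi)e^{-\mu^2/2}(\alpha\cosh\mu y+\gamma\sinh\mu y)\ge1/2
$$
with respect to the standard normal law $\phi$. Note that
$$
\int e^{-\mu^2}(\cosh^2\mu y+\sinh^2\mu y)\,d\phi=e^{\mu^2}.
$$
The $\chi^2$ divergence between the two laws of one coordinate is therefore at most
$$
\frac{8\pi\delta^2}{mp_1}+\frac{8\delta^2e^{\mu^2}}{p_1^2}. \tag{C.3}
$$
For small $c_2$ and large $p_0$, (C.2) shows that $p_1$ times this is at most $1/5$. The two product laws then have $\chi^2$ divergence at most $e^{1/5}-1\le1/4$, and total variation distance at most $1/4$.

*The row sum depends on that sign.* Subtract the listed signs from $t_j$ and $\hat t_j$, and call the results $t$ and $\hat t$. Let $\bar t_\vartheta$ be the conditional mean of $t$ given $\vartheta$ and the observations. It equals
$$
\bar t_\vartheta=\sum_{k\text{ unlisted}}\frac{(1-\pi)e^{-\mu^2/2}(\alpha\sinh\mu Y_k+\gamma\cosh\mu Y_k)}{f_\vartheta(Y_k)} .
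$$
Given $\vartheta$, this is a sum of independent contributions from the $p_1$ coordinates. Its mean is $(1-\pi)\vartheta\delta$, and its variance is at most $2m^2e^{\mu^2}/p_1$. Since $\pi\le1/2$ and $\delta^2\ge c_2^2s$, Chebyshev's inequality and (C.2) give $\mathrm P(\vartheta\bar t_\vartheta\ge\delta/4)\ge7/8$.

The total variation bound gives $\mathrm P(\vartheta\hat t\le0)\ge3/8$. Thus $|\hat t-\bar t_\vartheta|\ge\delta/4$ with probability at least $1/4$, and
$$
\mathbb E(\hat t-t)^2\ge\mathbb E(\hat t-\bar t_\vartheta)^2\ge\delta^2/64 .
$$
Undoing the reductions and using (C.1) gives $\mathcal R(\pi)\ge ca^2\delta^2$. □

### C.2 Proof of Theorem 3.3

If $\zeta^2s\le1$, the claim follows from Theorem 3.2. Otherwise use the same prior with $\delta=c_2\min(\zeta s,1/\lambda)$, so that $c_2^2s\le\delta^2\le n$ and $\delta/m\le\zeta/2$. List an edge of sign $\pm$ in row $j$ with probability
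$$
\pi m/(m\pm\vartheta_j\delta)\in[(1-\zeta)\pi,(1+\zeta)\pi].
$$
A coordinate is now listed with either sign with probability $\pi\alpha/2$, whatever $\vartheta_j$ is. The first term of (C.3) therefore disappears.

In $f_\vartheta$ and $\bar t_\vartheta$, the coefficient $(1-\pi)\gamma$ becomes $\gamma$. Since $|\gamma|\le\alpha/2\le(1-\pi)\alpha$, we still have $f_\vartheta\ge1/2$. The second term of (C.3) and the variance bound are unchanged, and $\bar t_\vartheta$ has mean $\vartheta\delta$. The rest of Appendix C.1 applies and gives the lower bound $ca^2\delta^2$. □

## REFERENCES

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *Journal of the ACM* **54**(2), Article 9.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability* **44**, 2479–2506.

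Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106**, 594–607.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *The Annals of Statistics* **44**, 455–488.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference* **1**, 2–20.

Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J. and Tian, K. (2022). Clustering mixture models in almost-linear time via list-decodable mean estimation. *Proceedings of the 54th ACM Symposium on Theory of Computing*.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory* **57**, 1548–1566.

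Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* **47**, 663–685.

Jambulapati, A., Li, J. and Tian, K. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *Advances in Neural Information Processing Systems* **33**.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics* **9**, 1205–1229.

Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probability Theory and Related Fields* **153**, 405–419.

Ma, J., Shojaie, A. and Michailidis, G. (2016). Network-based pathway enrichment analysis with incomplete network information. *Bioinformatics* **32**, 3165–3174.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics* **34**, 1436–1462.

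Peng, J., Wang, P., Zhou, N. and Zhu, J. (2009). Partial correlation estimation by joint sparse regression models. *Journal of the American Statistical Association* **104**, 735–746.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11**, 2241–2259.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics* **43**, 991–1026.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics* **13**, 768–774.

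Yu, D., Son, W., Lim, J. and Xiao, G. (2015). Statistical completion of a partially identified graph with applications for the estimation of gene regulatory networks. *Biostatistics* **16**, 670–685.
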